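# A Direct Convergence Proof for Passivity-Based Primal-Dual Dynamics with Non-Strictly Convex Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Yamashita, Hatanaka, Yamauchi and Fujita that a stable zero in each primal transfer function makes primal-dual dynamics converge without strict convexity. We show that the zeros permit a shift of the primal state which reverses its direction of motion. After the shift, all variables follow a gradient ascent on the Lagrangian, up to an error controlled by the dissipated energy. One integration then locates a KKT point, and the storage function centered there gives convergence. The proof uses no invariance principle, and it also shows that the KKT residual is square integrable.

*Key words:* Primal-dual dynamics; Convex optimization; Passivity; Phase lead compensation; Auxiliary functions.

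## 1 Introduction

Primal-dual dynamics [1] seek a saddle point of the Lagrangian by descending in the decision variable and ascending in the multipliers. They are widely used for optimization over networks, because separable problems give rise to local update laws.

These dynamics can be viewed as a feedback connection of passive systems. Wen and Arcak [2] and Yamamoto and Tsumura [3] used this view to replace the integrators by more general passive blocks when the cost is strictly convex. Yamashita et al. [4, Theorem 12] then proved that convexity suffices if every primal block has a stable zero. Their design has since been adapted to communication delays [5], extended to games [6], and interpreted through optimal control [7].

Inequality constraints make the vector field discontinuous, which complicates the analysis. Cherukuri et al. [8] handle this by proving uniqueness of solutions, continuous dependence on initial states and invariance of omega-limit sets, and then applying the invariance principle for Carathéodory systems [9]. The proof in [4] follows that route. You and Mallada [10] streamline related arguments through observable certificates, but also rely on the invariance principle. We know of no earlier proof of the theorem of [4] that avoids it.

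In this paper, we replace that machinery by differentiating the Lagrangian along a shifted trajectory. The main contributions are:

(i) a complete elementary proof of [4, Theorem 12], covering all transfer functions and constraints admitted there, and

(ii) a single identity, (12) below, which treats stationarity, feasibility and complementarity together.

The same computation has two by-products:

(iii) the KKT residual is square integrable, and

(iv) the convergence argument needs only continuous gradients.

## 2 Preliminaries

This section fixes the notation and records the elementary facts used later. Consider the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le0,\quad Ax-b=0,
$$

where $f$ and the components $g_1,\dots,g_m$ of $g$ are convex and continuously differentiable, $A\in\mathbb R^{r\times n}$ and $b\in\mathbb R^r$. Put $N:=n+r+m$, $z:=(x,\mu,\lambda)$ and

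$$
K=K_1\times\dots\times K_N:=\mathbb R^{n+r}\times\mathbb R^m_{\ge0}.
$$

With the Lagrangian $L(z):=f(x)+\mu^\top(Ax-b)+\lambda^\top g(x)$ and $J:=\operatorname{diag}(-I_n,I_{r+m})$, define

$$
F(z):=J\nabla L(z)=\big(-\nabla f(x)-\nabla g(x)\lambda-A^\top\mu,\ \ Ax-b,\ \ g(x)\big).
$$

The KKT set $\chi^*$ consists of the points $z\in K$ such that, for every $i$,

$$
F_i(z)=0,\qquad\text{or}\qquad i>n+r,\ \ z_i=0,\ \ F_i(z)\le0. \tag{1}
$$

We next recall the monotonicity of $-F$ [11]. On $K$, the function $L$ is convex in $x$ and affine in $(\mu,\lambda)$. Hence, for $z,z'\in K$,

$$
(z-z')^\top F(z)\le L(x',\mu,\lambda)-L(x,\mu',\lambda').
$$

Exchanging $z$ and $z'$ and adding gives

$$
(z-z')^\top F(z)\le(z-z')^\top F(z'). \tag{2}
$$

For $z'=z^*\in\chi^*$, the right-hand side equals $\lambda^\top g(x^*)\le0$. Thus

$$
(z-z^*)^\top F(z)\le0\qquad(z\in K,\ z^*\in\chi^*). \tag{3}
$$

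Finally, in the $i$-th coordinate we write, for $\sigma\in\mathbb R$ and $\varepsilon\in K_i$,

$$
[\sigma]_\varepsilon:=\begin{cases}0&\text{if } i>n+r,\ \varepsilon=0\text{ and }\sigma<0,\\ \sigma&\text{otherwise.}\end{cases}
$$

The bracket acts on vectors coordinatewise. The map $\sigma\mapsto[\sigma]_0$ is continuous, being $\sigma$ for $i\le n+r$ and $\max\{0,\sigma\}$ for $i>n+r$. Checking the two cases of the definition gives, for $\varepsilon,\varepsilon'\in K_i$,

$$
\sigma[\sigma]_\varepsilon=[\sigma]_\varepsilon^2,\qquad(\varepsilon-\varepsilon')[\sigma]_\varepsilon\le(\varepsilon-\varepsilon')\sigma. \tag{4}
$$

## 3 Generalized primal-dual dynamics and passivity

The following assumption is in force from now on.

**Assumption 1.** The functions $f,g_1,\dots,g_m$ are convex and differentiable with locally Lipschitz gradients, and $\chi^*\ne\emptyset$.

**Remark 2.** In [4], a minimizer is assumed to exist, and the existence of multipliers is then taken for granted. That step needs a constraint qualification: minimizing $x$ subject to $x^2\le0$ gives $\chi^*=\emptyset$. We therefore state $\chi^*\neq\emptyset$ explicitly. No generality is lost, since convergence to a point of $\chi^*$ is otherwise impossible.

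### 3.1 A motivating example

Take the scalar problem $f=0$ with the constraint $x=0$, which also motivates [4]. Here $L=x\mu$, and the ordinary dynamics $\dot x=-\mu$, $\dot\mu=x$ move on circles. Replacing the primal integrator by $\frac1s+\frac1{s+1}$ gives

$$
\dot\xi_1=-\mu,\qquad\dot\xi_2=-\mu-\xi_2,\qquad\dot\mu=x=\xi_1+\xi_2 .
$$

The energy $\frac12(\xi_1^2+\xi_2^2+\mu^2)$ has derivative $-\xi_2^2$. So the state is bounded and $\xi_2$ is square integrable, but the dissipation contains neither $x$ nor $\mu$.

The states $\xi_1$ and $\xi_2$ have the same input. In $p:=\xi_1-2\xi_2$, that input therefore appears with the opposite sign: $\dot p=\mu+2\xi_2$. Consequently,

$$
\frac{d}{dt}L(p,\mu)=x^2+\mu^2+\xi_2(2\mu-3x).
$$

Since $L(p,\mu)$ is bounded, the time average of $x^2+\mu^2$ must tend to zero. Section 4 carries out this computation in general.

### 3.2 Generalized primal-dual dynamics

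The dynamics of [4] produce $z_i$ by feeding $u_i=F_i(z)$ through the transfer function

$$
M_i(s)=\frac{c_{i1}}s+\sum_{k=2}^{n_i}\frac{c_{ik}}{s+a_{ik}}+d_i,\qquad i=1,\dots,N,
$$

where $c_{ik}>0$, $d_i\ge0$, and $a_{ik}>0$ for $k\ge2$. For $i>n+r$, the output of each summand is kept non-negative. With $a_{i1}:=0$, the state equations are

$$
\dot\xi_{ik}=[c_{ik}u_i-a_{ik}\xi_{ik}]_{\xi_{ik}},\qquad k=1,\dots,n_i, \tag{5a}
$$

$$
z_i=q_i+d_i[u_i]_0,\qquad q_i:=\sum_{k=1}^{n_i}\xi_{ik},\qquad u=F(z). \tag{5b}
$$

These are equations (9) and (13)–(15) of [4] in a common notation. The blocks with $i>n$ are called $H_j$ and $G_l^+$ there.

Solutions are understood in the Carathéodory sense. That is, $\xi$ is locally absolutely continuous with $\xi_{ik}(t)\in K_i$, the output $z$ is measurable, (5a) holds almost everywhere, and (5b) holds everywhere. In particular, $q$, $z$ and $z-q$ lie in $K$.

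Equation (5b) may be implicit in $z$. The following bound is all that the convergence proof needs to know about it.

**Lemma 3.** Let $d:=\max_id_i$. If $q\in K$ and $z$ satisfies (5b), then

$$
\|z-q\|\le d\,\|[F(q)]_0\|. \tag{6}
$$

**Proof.** See Appendix A.1. ∎

For completeness, we also record that the system is well posed. This fact is not used in the convergence proof.

**Lemma 4.** For every initial state with $\xi_{ik}(0)\in K_i$, the system (5) has a unique solution on $[0,\infty)$.

**Proof.** See Appendix A.2. ∎

### 3.3 Passivity analysis

Let $y:=(\xi_{11},\dots,\xi_{N1})$ collect the integrator states. For $z^*\in\chi^*$, we use the storage function of [4],

$$
V_{z^*}:=\sum_{i=1}^N\Big(\frac{(y_i-z_i^*)^2}{2c_{i1}}+\sum_{k\ge2}\frac{\xi_{ik}^2}{2c_{ik}}\Big),
$$

and define $e\ge0$ by

$$
e^2:=\sum_{i=1}^N\Big(d_i[u_i]_0^2+\sum_{k\ge2}\frac{a_{ik}}{c_{ik}}\xi_{ik}^2\Big). \tag{7}
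$$

**Lemma 5.** For every $z^*\in\chi^*$, every solution of (5) satisfies $\dot V_{z^*}\le-e^2$ almost everywhere.

**Proof.** The inequality in (4), followed by (5b) and the identity in (4), gives

$$
\dot V_{z^*}\le(q-z^*)^\top u-\sum_i\sum_{k\ge2}\frac{a_{ik}}{c_{ik}}\xi_{ik}^2=(z-z^*)^\top u-e^2 .
$$

By (3), $(z-z^*)^\top u\le0$. ∎

## 4 Convergence analysis

Fix a solution of (5) on $[0,\infty)$. By Lemma 5, $\xi$ is bounded and

$$
\int_0^\infty e^2\,dt<\infty. \tag{8}
$$

By Lemma 3, $z$ is bounded, and hence so are $u$, $e$ and $\dot y$.

We write $O(e)$ for a quantity of norm at most $Ce(t)$ with $C$ independent of $t$. Relations involving derivatives hold almost everywhere. By (7), the terms $d_i[u_i]_0$ and $\xi_{ik}$ with $k\ge2$ are $O(e)$. Therefore

$$
y=z+O(e). \tag{9}
$$

Since $\dot y_i=c_{i1}[u_i]_{y_i}$, the identity in (4) also gives

$$
u^\top\dot y=R,\qquad\text{where}\quad R:=\sum_{i=1}^Nc_{i1}[u_i]_{y_i}^2. \tag{10}
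$$

The next lemma is the only place where the zeros enter.

**Lemma 6.** If each of $M_1,\dots,M_n$ has a zero, then $\inf_{t\ge0}\big(R(t)+e(t)\big)=0$.

**Proof.** We construct a locally absolutely continuous curve $p$ such that

$$
p=y+O(e),\qquad\dot p=J\dot y+O(e). \tag{11}
$$

- If $i>n$, take $p_i:=y_i$.
- If $i\le n$ and $d_i>0$, again take $p_i:=y_i$. Here $u_i=O(e)$ by (7), so $\dot p_i+\dot y_i=2c_{i1}u_i=O(e)$.
- If $i\le n$ and $d_i=0$, then $n_i\ge2$, because $c_{i1}/s$ has no zero. Take $p_i:=y_i-2(c_{i1}/c_{i2})\xi_{i2}$. By (5a), $\dot p_i+\dot y_i=2(c_{i1}a_{i2}/c_{i2})\xi_{i2}=O(e)$.

The curve $p$ is bounded, and $\nabla L$ is Lipschitz on bounded sets. So (9) and (11) give $\nabla L(p)=\nabla L(z)+O(e)=Ju+O(e)$. Since $J^\top J=I$ and $u,\dot y,e$ are bounded, (10) yields

$$
\frac d{dt}L(p)=\big(Ju+O(e)\big)^\top\big(J\dot y+O(e)\big)=R+O(e). \tag{12}
$$

Now integrate. Boundedness of $L(p)$, the Cauchy–Schwarz inequality and (8) give constants $C,C'$ such that

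$$
\int_0^T(R+e)\,dt\le C+C\int_0^Te\,dt\le C+C'\sqrt T .
$$

Dividing by $T$ and letting $T\to\infty$ proves the claim. ∎

We can now prove the theorem of Yamashita et al.

**Theorem 7.** Suppose that Assumption 1 holds and that each of $M_1,\dots,M_n$ has at least one stable zero. Then, along every solution of (5), $z(t)=(x(t),\mu(t),\lambda(t))$ converges to a point of $\chi^*$ as $t\to\infty$.

**Proof.** By Lemma 6 and boundedness of $z$, there are times $t_j$ with $R(t_j)\to0$, $e(t_j)\to0$ and $z(t_j)\to\bar z\in K$. Then $u(t_j)\to F(\bar z)$, and $y(t_j)\to\bar z$ by (9).

Suppose that $i\le n+r$, or $\bar z_i>0$, or $F_i(\bar z)>0$. Then $[u_i]_{y_i}=u_i$ at $t_j$ for all large $j$, so $R(t_j)\to0$ forces $F_i(\bar z)=0$. Every other index satisfies the second alternative in (1). Hence $\bar z\in\chi^*$.

Lemma 5 now applies with $z^*=\bar z$, so $V_{\bar z}$ is non-increasing. It tends to zero along the times $t_j$, because $y(t_j)\to\bar z$ and $e(t_j)\to0$. Thus $V_{\bar z}(t)\to0$ as $t\to\infty$, and in particular $q(t)\to\bar z$. Finally, $[F(\bar z)]_0=0$ by (1), so (6) gives $z(t)-q(t)\to0$. ∎

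Keeping closer track of the error in (12) gives quantitative information. Define the squared KKT residual

$$
\Delta(z):=\|\nabla_xL(z)\|^2+\|Ax-b\|^2+\|\min\{\lambda,-g(x)\}\|^2,
$$

with the minimum taken coordinatewise. It vanishes exactly on $\chi^*$.

**Corollary 8.** Under the hypotheses of Theorem 7, $\int_0^\infty\Delta(z(t))\,dt<\infty$. In particular, $\inf_{t\le T}\Delta(z(t))=o(1/T)$.

**Proof.** The difference $\dot p-J\dot y$ vanishes outside the first $n$ coordinates, and in those coordinates $u_i=O(\sqrt R)$. Also $\dot y=O(\sqrt R)$. Hence (12) sharpens to

$$
\frac d{dt}L(p)=R+O(e\sqrt R+e^2)\ge\frac R2-Ce^2,
$$

and $R$ is integrable by (8). For $i>n+r$, the definition of the bracket gives $|\min\{y_i,-u_i\}|\le|[u_i]_{y_i}|$. With (9), this shows that $\Delta(z)=O(R+e^2)$, which proves the first claim. The second follows from $\int_{T/2}^T\Delta(z)\,dt\to0$. ∎

**Corollary 9.** Theorem 7 remains true for every solution on $[0,\infty)$ if the gradients in Assumption 1 are merely continuous.

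**Proof.** The Lipschitz property was used only to compare $\nabla L(p)$ with $\nabla L(z)$. For each $\eta>0$, uniform continuity on bounded sets gives $\|\nabla L(p)-\nabla L(z)\|\le\eta+C_\eta e$. This adds an error of at most $\eta\,\operatorname{ess\,sup}\|\dot p\|$ to (12), and $\dot p$ is essentially bounded. The same integration gives $\inf(R+e)\le\eta\,\operatorname{ess\,sup}\|\dot p\|$. Letting $\eta\to0$ recovers Lemma 6. ∎

## 5 Relation to invariance-based proofs

We now compare the argument with the proof in [4]. Both start from the same dissipation inequality. Lemma 5 condenses Lemmas 7–10 of [4] by using (3), and is not a new estimate. The simplification lies in what follows it.

From that point, the proof in [4] has three stages:

1. It establishes unique solvability and invariance of omega-limit sets by reference to [8], where invariance is derived from continuous dependence for projected dynamical systems.
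2. It invokes the invariance principle [9].
3. It analyzes the primal, equality and inequality blocks one after another on the invariant set, distinguishing the modes of the projection.

Here these stages are replaced by Lemma 6 and the choice of one convergent subsequence. The argument concerns a single trajectory and never constructs a limiting one. Unlike an argument through Barbalat's lemma, it needs no uniform continuity of the signals in time. It also makes explicit two points that [4] leaves implicit: the algebraic loop in (5b), and the passage from convergence to a set to convergence to a point.

Several ingredients are classical. Centering a Lyapunov function at a cluster point is the usual Fejér–Opial argument [12], used for primal-dual dynamics in [8,10]. Supplementing a weak Lyapunov function by a bounded auxiliary function goes back to Matrosov [13], and shifted iterates are familiar from the analysis of momentum methods [14]. A strict Lyapunov function for projected saddle-point dynamics with strongly convex cost is given in [15]. To our knowledge, the new step is the sign reversal (11), which lets the Lagrangian itself serve as the auxiliary function. This step uses $F=J\nabla L$, so it does not directly extend to the general monotone games of [6].

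## 6 Conclusion

We have proved the convergence theorem of [4] from the dissipation inequality and one derivative of the Lagrangian. The stable zeros turn descent-ascent into a perturbed ascent, and boundedness of the Lagrangian along that ascent forces the trajectory to approach a KKT point. The same identity shows that the KKT residual is square integrable.

## A Proof of lemmas

### A.1 Proof of Lemma 3

Put $\delta:=z-q$, so that $\delta_i=d_i[u_i]_0$ and $\delta\in K$. By (4), $\delta_iu_i\ge0$ and $\delta_i^2=d_i\delta_iu_i$. Using (2), and then $\delta\in K$, we obtain

$$
\|\delta\|^2\le d\,\delta^\top F(z)\le d\,\delta^\top F(q)\le d\,\delta^\top[F(q)]_0 .
$$

The Cauchy–Schwarz inequality gives (6). ∎

### A.2 Proof of Lemma 4

We use two standard results, neither of which is needed elsewhere in the paper.

**(a)** Let $Q\subset\mathbb R^N$ be nonempty, closed and convex, and let $G:Q\to\mathbb R^N$ be continuous and strongly monotone. Then exactly one $\delta\in Q$ satisfies $(\gamma-\delta)^\top G(\delta)\ge0$ for all $\gamma\in Q$ [16, Theorem 2.3.3].

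**(b)** The projected dynamical system defined by a Lipschitz vector field on a closed convex polyhedron has a unique Carathéodory solution on $[0,\infty)$ from each point of the polyhedron [17, Theorem 2.5]; see also [8, Proposition 2.2].

We first solve (5b) for a given $q\in K$. If $d=0$, then $z=q$. Otherwise, let

$$
Q:=\{\delta\in K:\ \delta_i=0\text{ whenever }d_i=0\},\qquad G_q(\delta):=D\delta-F(q+\delta),
$$

where $D$ is diagonal with $D_{ii}=1/d_i$ if $d_i>0$ and $D_{ii}=0$ otherwise. Coordinate by coordinate, $z=q+\delta$ satisfies (5b) if and only if $\delta$ solves the variational inequality in (a) for $G_q$. By (2), $G_q$ is strongly monotone on $Q$ with modulus $1/d$. Hence there is exactly one solution $\delta$.

If $\delta,\delta'$ correspond to $q,q'$, then strong monotonicity and the two variational inequalities give

$$
\tfrac1d\|\delta-\delta'\|^2\le(\delta-\delta')^\top\big(G_q(\delta)-G_q(\delta')\big)\le(\delta-\delta')^\top\big(G_{q'}(\delta')-G_q(\delta')\big).
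$$

Thus $\|\delta-\delta'\|\le d\,\|F(q+\delta')-F(q'+\delta')\|$. Together with Lemma 3, this shows that $z$ is a Lipschitz function of $q$ on bounded subsets of $K$.

Consequently, (5) is the projected dynamical system on $\Omega:=\prod_iK_i^{n_i}$ with vector field

$$
\Phi_{ik}(\xi)=c_{ik}F_i(z)-a_{ik}\xi_{ik},
$$

which is Lipschitz on bounded sets. We finish by truncation, as in [8, Lemma 4.3]. Fix $z^*\in\chi^*$, and let $\Pi$ be the nearest-point projection onto the compact convex set

$$
B:=\{\xi\in\Omega:\ V_{z^*}(\xi)\le V_{z^*}(\xi(0))+1\}.
$$

By (b), the projected system with the Lipschitz field $\Phi\circ\Pi$ has a unique solution on $[0,\infty)$. This solution satisfies (5) as long as it remains in $B$. By Lemma 5, it never reaches the level $V_{z^*}(\xi(0))+1$, so it satisfies (5) for all time. Conversely, Lemma 5 keeps every solution of (5) from $\xi(0)$ inside $B$, so every such solution solves the truncated system. This proves uniqueness. ∎
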